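# Second-Order and Boundary-Corrected Leverage Score Approximation in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods for kernel ridge regression (KRR) sample inputs according to their statistical leverage scores. For Matérn kernels, Chen and Yang (2021) approximated these scores by an analytic function of the input density, with relative error $O(h+\tau h^{-d})$ at interior points. Here $h$ is the effective bandwidth and $\tau$ is the Kolmogorov distance between the design and its limit.

We show that the same function, evaluated at one particular kernel density estimate, is accurate to second order. For every smoothness $\nu>0$, the error is $O(h^2+(\tau h^{-d})^{\min\{2,\,1+2\nu/d\}})$ for fixed designs and $O(h^2+\log n/(nh^d))$ for random designs, and the cost remains nearly linear in $n$. The true density cannot match this accuracy: its error can be of exact order $h+(nh^d)^{-1/2}$. We also derive an explicit boundary correction, with a rate that is optimal up to logarithms and uniform over the whole support. At the boundary, the uncorrected formula is too small by the factor $1+2\nu/d$.

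## 1 Introduction

Exact KRR on $n$ inputs in $\mathbb R^d$ requires solving a dense linear system in the kernel matrix $K_n$. The Nyström method works with a few sampled columns instead. It retains the statistical accuracy of KRR when the columns are drawn in proportion to the leverage scores $\ell_i=[K_n(K_n+n\lambda I)^{-1}]_{ii}$ (Alaoui and Mahoney, 2015). These scores, however, involve the very inverse one hopes to avoid.

We ask how accurately an analytic formula can describe them for a Matérn kernel of smoothness $\nu$. Throughout, $d$ is fixed, $\alpha=\nu+d/2$ and $h=\lambda^{1/(2\alpha)}$.

### 1.1 Related Works

Algebraic methods such as Recursive-RLS (Musco and Musco, 2017) and BLESS (Rudi et al., 2018) apply to any kernel, at a cost that grows with the statistical dimension. The analytic approach uses the spectral density $m$ of the kernel, through the function
$$\Lambda(t)=\int_{\mathbb R^d}\frac{d\xi}{t+\lambda/m(\xi)} .$$
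Pauwels, Bach and Vert (2018) proved that the population leverage score is asymptotic to $\Lambda(p(x))$ wherever the input density $p$ is positive and continuous. They left the behaviour at the boundary of the support open.

The closest work to ours is Chen and Yang (2021), who obtained a rate for the empirical scores. For Lipschitz $p$ and $\tau=\|F_n-F\|_\infty\lesssim h^2$, their main theorem gives
$$\Big|\frac{\Lambda(p(x_i))}{n\ell_i}-1\Big|\lesssim h+\tau h^{-d}\tag{1}$$
at points at distance at least $Ch\log(1/h)$ from the zero set of $p$. Their proof uses a decay estimate stated for integer $2\alpha$.

For univariate smoothing splines of integer order, equivalent kernels and their boundary versions are well understood (Silverman, 1984; Messer and Goldstein, 1993; Nychka, 1995; Eggermont and LaRiccia, 2006). In higher dimensions, upper bounds of the correct order hold up to the boundary (e.g., Kim and Wang, 2026, Lemma E.3), and Bånkestad et al. (2026) study the inflation of Gaussian process variances there. We know of no earlier relative-error formula for that region.

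For random designs and densities bounded below, operator concentration compares empirical and population scores at the rate $(\log n/(nh^d))^{1/2}$ (Rudi et al., 2015; Bach, 2017). We do not claim that first-order rate as new.

### 1.2 Our Contribution

We improve (1) in accuracy and in range.

1. **Second-order accuracy.** We replace $p(x_i)$ by a density estimate whose kernel is the *square* of the equivalent kernel. Both terms of (1) are then raised to a higher power, and both are squared when $\nu\ge d/2$ (Theorem 1). For random designs the error is $O(h^2+\log n/(nh^d))$.
2. **A lower bound for the original formula.** We find the limit law of the error of $\Lambda(p(x_i))$ (Theorem 2). No sharper analysis of that formula can reach our rate.
3. **The boundary.** We give a formula that is valid at every point of the support (Theorem 3). For Matérn kernels and $C^{1,1}$ supports, this answers the boundary question of Pauwels et al.

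For example, take a random design, $d\ge2$ and the minimax bandwidth $h\asymp n^{-1/(2\alpha+d)}$. Then (1) gives $h^{\min\{1,\nu\}}$, whereas Theorem 1 gives $h^2$.

Two classical ideas underlie the proofs. One is the quadratic accuracy of Rayleigh–Ritz approximations. The other is the Wiener–Hopf solution of the fixed-lag smoothing problem (Wiener, 1949). Our work lies in making both quantitative, uniformly in $\lambda$, for nonlocal norms, discrete designs and curved boundaries.

## 2 Background and Problem Formulation

This section fixes the notation and recalls the variational form of the leverage scores.

### 2.1 Matérn kernels and leverage scores

We write $\hat f(\xi)=\mathscr F[f](\xi)=\int f(y)e^{-\mathrm i\xi\cdot y}dy$, and $d\xi$ includes the factor $(2\pi)^{-d}$. The Matérn kernel $K$ has spectral density $m(\xi)=(1+|\xi|^2)^{-\alpha}$. Other amplitudes and length scales reduce to this case by rescaling $\lambda$ and the inputs. Its reproducing kernel Hilbert space is $\mathbb H=H^\alpha(\mathbb R^d)$, with $\|f\|_{\mathbb H}^2=\int|\hat f|^2/m\,d\xi$.

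For a measure $\mu$ that is finite or has a bounded density, put
$$\|f\|_\mu^2=\int f^2d\mu+\lambda\|f\|_{\mathbb H}^2 .$$
Let $G_\mu$ be the reproducing kernel of this norm. Then
$$G_\mu(x,x)=\sup_{f\ne0}f(x)^2/\|f\|_\mu^2,\tag{2}$$
which decreases as $\mu$ increases.

Let $P_n$ be the empirical measure of $x_1,\dots,x_n$, and let $P$ be a probability measure with density $p$. Their distribution functions are $F_n$ and $F$. We write $G=G_{P_n}$. The matrix inversion lemma gives $G(x_i,x_i)=n\ell_i$.

### 2.2 Equivalent kernel

For the constant density $t>0$, the reproducing kernel is $k_t(x-y)$, where
$$\hat k_t=\frac1{t+\lambda/m},\qquad \Lambda(t)=k_t(0),\qquad \Lambda'(t)=-\int k_t^2 .\tag{3}$$
Chen and Yang approximate $G(\cdot,x_i)$ by $k_{p(x_i)}(\cdot-x_i)$.

## 3 Leverage Score Approximation via Variational Analysis

We first derive the two formulas, then discuss computation, and finally state the guarantees.

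### 3.1 The proposed algorithm and its derivation

For a pilot value $t>0$, define the kernel density estimate
$$\bar p_t(x)=\frac{n^{-1}\sum_{j}k_t(x_j-x)^2}{\int k_t^2}.\tag{4}$$
Write $k=k_t(\cdot-x)$. The reproducing property gives
$$\|G(\cdot,x)-k\|_{P_n}^2=G(x,x)-2\Lambda(t)+\|k\|_{P_n}^2 .$$
Since $\lambda\|k\|_{\mathbb H}^2=\Lambda(t)-t\int k_t^2$, every design satisfies the exact identity
$$G(x,x)=\Lambda(t)+\Lambda'(t)\big(\bar p_t(x)-t\big)+\|G(\cdot,x)-k\|_{P_n}^2 .\tag{5}$$
The first two terms are the linearization of $\Lambda(\bar p_t(x))$ at $t$, and the last term is a squared error. This suggests the following procedure.

> **Algorithm 1: Second-order estimation of the leverage scores**
>
> 1. For each $i$, compute the pilot $t_i=(nh^d)^{-1}\#\{j:x_j-x_i\in(-h/2,h/2]^d\}$.
> 2. Compute $\tilde G_i=\Lambda(\bar p_{t_i}(x_i))$.
> 3. Return $\tilde G_i/n$ as the estimate of $\ell_i$.

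For the boundary correction, define
$$\Phi_t=\mathscr F^{-1}[\log(1+tm/\lambda)],\qquad \hat w_t=1-\exp\big(-\mathscr F[\Phi_t1_{\{y_d>0\}}]\big).$$
At distance $s$ from the boundary, we replace $\Lambda(t)$ by
$$\Lambda(t,s)=\Lambda(t)+\frac1t\int_{y_d>s}w_t(y)^2dy .\tag{6}$$
Lemma 9 shows that
$$\Lambda(t,0)=\frac1t\int\log\Big(1+\frac{tm(\xi)}\lambda\Big)d\xi,\qquad \lim_{\lambda/t\to0}\frac{\Lambda(t,0)}{\Lambda(t)}=1+\frac{2\nu}d .\tag{7}$$
For $d=1$, the first identity is the filtering formula of Yovits and Jackson (1955).

**Example (Laplace kernel).** Let $d=1$, $\nu=1/2$ and $\beta=(1+t/\lambda)^{1/2}$. The estimate (4) uses the kernel $\beta e^{-2\beta|y|}$, and
$$\Lambda(t,s)=\frac1{2\lambda\beta}\Big(1+\frac{\beta-1}{\beta+1}e^{-2\beta s}\Big).$$

### 3.2 Computational complexity

We count each arithmetic operation, and each evaluation of the special functions $k_t$, $\Lambda$ and $\Lambda'$, as one step. Direct evaluation of (4) at all inputs takes $O(n^2)$ steps. Appendix D gives a tree code that runs Algorithm 1 in $n(\log n)^{O(d)}$ steps and preserves the error bound (9) below.

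### 3.3 Theoretical results

We treat fixed and random designs together. The quantity $\eta(v)$ below measures the design error on a region of probability $v$.

**Assumption 1.** One of the following holds.

- **(D)** The inputs are arbitrary, $\tau=\|F_n-F\|_\infty$, and $\eta(v)=(\tau/v)^{\min\{1,\alpha/d\}}$.
- **(R)** The inputs are i.i.d. from $P$, $\rho\in(0,1/2)$, and $\eta(v)=\big(\log(n/\rho)/(nv)\big)^{1/2}$.

Under (R), the conclusions of Theorems 1 and 3 each hold with probability at least $1-2\rho$. The next assumption is used only for the boundary results.

**Assumption 2.** The inputs lie in the closure of a bounded open set $\Omega$. Each point of $\partial\Omega$ is touched by two open balls of radius $r_0$, one inside $\Omega$ and one outside $\bar\Omega$. The density $p$ vanishes off $\bar\Omega$. On $\bar\Omega$, it is $L$-Lipschitz and at least $p_0>0$.

To state the first result, put
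$$p_i=p(x_i),\qquad h_i=(\lambda/p_i)^{1/(2\alpha)},\qquad L_i=\sup_{y\ne x_i}\frac{|p(y)-p_i|}{|y-x_i|}.$$

**Theorem 1 (Second-order approximation).** *Let $\nu>0$ and let Assumption 1 hold. There are $c,C>0$, depending only on $(d,\nu)$, with the following property. For all $i$ with $p_i\ge\lambda$ and all $t>0$ such that*
$$\epsilon:=L_ih_i/p_i+\eta(p_ih_i^d)+|t/p_i-1|\le c,$$
*we have*
$$\Big|\frac{\Lambda(\bar p_t(x_i))}{G(x_i,x_i)}-1\Big|\le C\epsilon^2 .\tag{8}$$
*In particular, for any $p_0,L>0$ there are $c',C'>0$, depending only on $(d,\nu,p_0,L)$, such that if $h+\eta(h^d)\le c'$, then Algorithm 1 satisfies*
$$\Big|\frac{\tilde G_i}{G(x_i,x_i)}-1\Big|\le C'\big(h^2+\eta(h^d)^2\big)\tag{9}$$
*for all $i$ with $p_i\ge p_0$ and $L_i\le L$.*

Under (D), $\eta(h^d)^2=(\tau h^{-d})^{\min\{2,1+2\nu/d\}}$. Thus (9) improves both terms of (1) for every $\nu$, and it needs neither knowledge of $p$ nor the condition $\tau\lesssim h^2$.

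The gain comes from the density estimate, as the next result shows. Let $W$ be the probability density proportional to the square of $\mathscr F^{-1}[(1+|\xi|^{2\alpha})^{-1}]$.

**Theorem 2 (Exact error with the true density).** *Assume (R). Let $p$ be bounded, with $p(y)=p(x)+L_0|y-x|$ near a point $x$, where $p(x)>0$ and $L_0>0$. Let $h\to0$ and $nh^d/\log^2n\to\infty$. Conditionally on $x_1=x$, and with $N=np_1h_1^d$,*
$$\frac{G(x_1,x_1)}{\Lambda(p_1)}-1=-\frac\nu\alpha\Big(\frac{L_0h_1}{p_1}\int|y|W(y)\,dy+\frac{\|W\|_2}{\sqrt N}Z_n\Big)+o_P(h_1+N^{-1/2}),$$
*where $Z_n$ converges in law to $\mathcal N(0,1)$.*

In this setting the true density gives an error of exact order $h+(nh^d)^{-1/2}$ in probability. Algorithm 1 attains the square of this rate, up to a logarithm. Delyon and Portier (2016) found a similar advantage of estimated densities in Monte Carlo integration.

**Theorem 3 (Approximation up to the boundary).** *Let $\nu>0$ and let Assumptions 1 and 2 hold. Put $h_*=h$ if $d\ne2$, and $h_*=h\sqrt{\log(1/h)}$ if $d=2$. There are $c,C>0$, depending only on $(d,\nu,\Omega,p)$, such that if $h+\eta(h^d)\le c$, then*
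$$\sup_{x\in\bar\Omega}\Big|\frac{G(x,x)}{\Lambda\big(p(x),\operatorname{dist}(x,\partial\Omega)\big)}-1\Big|\le C\big(h_*+\eta(h^d)\big).\tag{10}$$

Under (R), this rate is optimal up to logarithms. Indeed, at a fixed interior point the correction in (6) has relative size $o(h)$ by Lemma 9(c), so Theorem 2 gives a matching lower bound.

The Nyström guarantee of Alaoui and Mahoney requires every sampling probability to be at least a fixed multiple of $\ell_i/\sum_j\ell_j$. Theorem 3 supplies the multiple $1-O(h_*+\eta(h^d))$ at all $n$ inputs. Without the correction, uniform relative accuracy fails.

**Corollary 4.** *Under (R) and Assumption 2, if $h\to0$ and $nh^d/\log n\to\infty$, then*
$$\max_{i\le n}\frac{G(x_i,x_i)}{\Lambda(p(x_i))}\longrightarrow1+\frac{2\nu}d\qquad\text{in probability.}$$

## 4 Conclusion and future work

With a suitable density estimate, the analytic formula for Matérn leverage scores is accurate to second order in the interior. With a half-space correction, it is accurate to first order on the whole support, up to a logarithm when $d=2$.

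Theorem 3 takes the density and the support as known. Under (D) with $\nu<d/2$, its design term is also larger than the interior term in (1). A data-driven formula with second-order accuracy up to the boundary remains to be found. Other open questions are the treatment of corners and the removal of the logarithm for $d=2$.

# Appendix

Appendix A collects the Sobolev and sampling inequalities. Appendix B studies the equivalent kernels of the whole space and of a half-space. Appendix C proves the main results, and Appendix D treats the running time. We write $\langle y\rangle=(1+|y|^2)^{1/2}$ and $y=(y',y_d)$. Unless stated otherwise, constants depend only on $(d,\nu)$.

## A USEFUL FACTS

### A.1 Embedding Inequalities

Let $|f|_\alpha^2=\int|\xi|^{2\alpha}|\hat f|^2d\xi$, and let $|f|_{\alpha,Q}$ be the top-order Sobolev–Slobodeckij seminorm on a cube $Q$. We use three standard facts.

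- Since $\alpha>d/2$, $H^\alpha(Q)$ is an algebra and embeds in a space of Hölder continuous functions.
- For cubes with bounded overlap, $\sum_Q|f|_{\alpha,Q}^2\le C|f|_\alpha^2$.
- There is a polynomial $T$ of degree less than $\alpha$ with $\|f-T\|_{H^\alpha(Q)}\le C_Q|f|_{\alpha,Q}$ (Dupont and Scott, 1980).

All norms on such polynomials are equivalent. Hence, for any ball $B\subset Q$,
$$\|f\|_{H^\alpha(Q)}\le C\big(|f|_{\alpha,Q}+\|f\|_{L^2(B)}\big),\tag{11}$$
where $C$ also depends on the side of $Q$ and the radius of $B$.

For $z\in\mathbb Z^d$, let $Q_z=z+(-1,1)^d$ and $Q_z^*=z+(-3,3)^d$. Fix a partition of unity $\psi_z=\psi_0(\cdot-z)$ with $0\le\psi_0\in C_c^\infty(Q_0)$.

**Lemma 5 (Growth).** *For $f\in\mathbb H$,*
$$\|f\|_{H^\alpha(Q_z)}\le C\langle z\rangle^{3\nu/2}\big(|f|_\alpha+\|f\|_{L^2(Q_0)}\big).$$

*Proof.* Normalize the last factor to be one. Write $f=f_0+f_1$ with $\hat f_0=\hat f1_{\{|\xi|\le1\}}$, so that $\|f_1\|_{\mathbb H}\le C$. Let $T$ be the Taylor polynomial of $f_0$ at $0$ of degree $\lfloor\nu\rfloor$, and put $\nu'=\min\{3\nu/2,\lfloor\nu\rfloor+1\}>\nu$.

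The corresponding Taylor remainder of $e^{\mathrm iu}$ is at most $C|u|^{\nu'}$ for real $u$. By Cauchy–Schwarz,
$$|f_0(y)-T(y)|\le C|y|^{\nu'}\Big(\int_{|\xi|\le1}|\xi|^{2\nu'-2\alpha}d\xi\Big)^{1/2}\le C|y|^{\nu'} .$$
Thus $\|T\|_{L^2(Q_0)}\le C$, so $T$ has bounded coefficients and $|f_0(y)|\le C\langle y\rangle^{\nu'}$. The band-limited function $f_0$ equals its convolution with a fixed Schwartz function. Its derivatives up to order $\lceil\alpha\rceil$ therefore obey the same bound. ∎

### A.2 Rescaling and Design Error

Given a center $x$ and a level $t_0\ge\lambda$, define
$$b=(\lambda/t_0)^{1/(2\alpha)}\le1,\qquad v=t_0b^d,\qquad a(\xi)=(b^2+|\xi|^2)^\alpha,\qquad E(f)=\int a|\hat f|^2d\xi,$$
$$y_j=\frac{x_j-x}b,\qquad \mu_n=\frac1{nv}\sum_j\delta_{y_j},\qquad q(y)=\frac{p(x+by)}{t_0},\qquad \sigma=\mu_n-q\,dy .$$
Note that $E(f)\ge|f|_\alpha^2$. In the variable $y$, the squared norms $\|f\|_{P_n}^2$ and $\|f\|_P^2$ become
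$$v\Big\{E(f)+\int f^2d\mu_n\Big\}\qquad\text{and}\qquad v\Big\{E(f)+\int f^2q\Big\}.$$
Also $k_t(by)=v^{-1}\kappa_{t/t_0}(y)$, where $\hat\kappa_\theta=1/(\theta+a)$. In particular, $\Lambda(t_0)\asymp1/v$.

**Lemma 6 (Local design error).** *Let $\eta=\eta(v)\le1$, $M\ge1$ and $q\le M$ on $Q_z^*$. Under (D),*
$$\Big|\int u\,d\sigma\Big|\le CM\eta\|u\|_{\mathbb H}\quad\text{for all $u\in\mathbb H$ supported in }Q_z.\tag{12}$$
*Under (R), for any $C_0\ge1$, (12) holds with $C=C(d,\nu,C_0)$ and probability at least $1-2(\rho/n)^{C_0M}$. This remains true conditionally on any one input.*

*Proof.* Assume (D). The distribution function of $\sigma$ is bounded in absolute value by $\delta=\tau/v\le1$. For $u\in C_c^\infty(Q_z^*)$, integration by parts gives
$$\Big|\int u\,d\sigma\Big|\le\delta\|\partial_1\cdots\partial_du\|_1\le C\delta\|u\|_{H^d}.$$
By mollification, this proves (12) when $\alpha\ge d$.

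If $\alpha<d$, put $r=\delta^{1/d}$. Take $\varphi\in C_c^\infty(Q_0)$ with $\hat\varphi(\xi)=1+O(|\xi|^d)$. Let $u_0=u*r^{-d}\varphi(\cdot/r)$ and $u_1=u-u_0$. For $\|u\|_{\mathbb H}=1$, Plancherel's identity gives
$$\|u_0\|_{H^d}\le Cr^{\alpha-d},\qquad \|u_1\|_2\le Cr^\alpha,\qquad |u_1|_\alpha\le C .$$
Hence $|\int u_0\,d\sigma|\le Cr^\alpha$.

Cover the support of $u_1$ by $O(r^{-d})$ disjoint half-open cubes $R\subset Q_z^*$ of side $r$. Positivity of $\mu_n$ gives
$$|\sigma|(R)\le2\int_Rq+2^d\delta\le CMr^d .$$
By Cauchy–Schwarz and the rescaled Sobolev embedding,
$$\Big|\int u_1\,d\sigma\Big|\le CM\Big(\sum_Rr^d\sup_Ru_1^2\Big)^{1/2}\le CM\big(\|u_1\|_2+r^\alpha|u_1|_\alpha\big)\le CMr^\alpha .$$
Since $r^\alpha=\eta$, (12) follows.

Under (R), we use the following consequence of Pinelis (1994, Theorem 3.4). Suppose independent centered vectors in a separable Hilbert space have norms at most $B$ and total second moment at most $V$. Then their sum has norm at most $\sqrt{2V\omega}+2B\omega/3$, with probability at least $1-2e^{-\omega}$.

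We have $\int u\,d\sigma=\langle u,\sum_j(Y_j-\mathbb EY_j)\rangle_{\mathbb H}$, where $Y_j=(nv)^{-1}1_{Q_z}(y_j)K(\cdot,y_j)$. Here $B\le C/(nv)$ and $V\le CM/(nv)$. Taking $\omega=C_0M\log(n/\rho)$ proves (12). Moving one input to a prescribed position changes the sum by at most $C/(nv)\le C\eta$, which gives the conditional statement. ∎

### A.3 Cutoffs and Shears

**Lemma 7.** *Let $\chi\in C_c^\infty(\mathbb R^d)$ and $\phi\in C_c^\infty(\mathbb R^{d-1})$ be real, and let $S(y)=(y',y_d+\phi(y'))$. Composition with $S^{\pm1}$ is bounded on $\mathbb H$. For $u,f\in\mathbb H$,*
$$|\langle\chi u,f\rangle_{\mathbb H}-\langle u,\chi f\rangle_{\mathbb H}|\le C_\chi\|u\|_{H^{\alpha-1}}\|f\|_{\mathbb H},$$
$$|\langle u\circ S^{-1},f\circ S^{-1}\rangle_{\mathbb H}-\langle u,f\rangle_{\mathbb H}|\le C_\phi\Big(\|u\|_{H^{\alpha-1}}+\sum_{j<d}\|u\,\partial_j\phi\|_{\mathbb H}\Big)\|f\|_{\mathbb H}.$$

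*Proof.* Let $S_\vartheta(y)=(y',y_d+\vartheta\phi(y'))$ for $|\vartheta|\le1$. Composition with $S_\vartheta$ is bounded on each $H^r$, uniformly in $\vartheta$. This follows from the chain rule for integers $r\ge0$, and from interpolation and duality for other real $r$. It therefore suffices to treat Schwartz functions $u,f$.

Let $A=(1-\Delta)^\alpha$, with symbol $A(\xi)=\langle\xi\rangle^{2\alpha}$. Let $\psi$ be either $\chi$ or $\phi$. Then $\psi(y)=\int e^{\mathrm i\zeta\cdot y}d\mathfrak m(\zeta)$ for a complex measure $\mathfrak m$ with all absolute moments finite, and
$$\mathscr F\big[[A,\psi]u\big](\xi)=\int\big(A(\xi)-A(\xi-\zeta)\big)\hat u(\xi-\zeta)\,d\mathfrak m(\zeta).$$
Taylor's formula and Peetre's inequality give
$$|A(\xi)-A(\xi-\zeta)|\le C\langle\zeta\rangle^C\langle\xi\rangle^{2\alpha-1},$$
$$|A(\xi)-A(\xi-\zeta)-\zeta\cdot\nabla A(\xi)|\le C\langle\zeta\rangle^C\langle\xi\rangle^{2\alpha-2}.$$
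By the Peetre and Minkowski inequalities,
$$\|[A,\chi]u\|_{H^{-\alpha}}\le C\|u\|_{H^{\alpha-1}},\qquad \|[A,\phi]u\|_{H^{1-\alpha}}\le C\Big(\|u\|_{H^{\alpha-1}}+\sum_{j<d}\|u\,\partial_j\phi\|_{\mathbb H}\Big).$$
The first bound proves the first claim.

For the second claim, put $u_\vartheta=u\circ S_\vartheta$ and $f_\vartheta=f\circ S_\vartheta$. We have $\partial_\vartheta u_\vartheta=\phi\,\partial_du_\vartheta$, and $\partial_d$ commutes with both $A$ and $\phi$. Therefore
$$\frac d{d\vartheta}\langle u_\vartheta,f_\vartheta\rangle_{\mathbb H}=\int\big(\partial_d[A,\phi]u_\vartheta\big)f_\vartheta .$$
Apply the second commutator bound, note that $u_\vartheta\,\partial_j\phi=(u\,\partial_j\phi)\circ S_\vartheta$, and integrate over $\vartheta\in[-1,0]$. ∎

## B APPROXIMATION PROPERTIES

### B.1 The Whole Space

**Lemma 8.** *Uniformly in $b\in(0,1]$ and $\theta\in[1/2,2]$,*
$$\|\kappa_\theta\|_{H^\alpha(Q_z)}\le C\langle z\rangle^{-d-2\alpha},\qquad |\kappa_\theta(y)-\kappa_1(y)|\le C|\theta-1|\langle y\rangle^{-d-2\alpha}.$$

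*Proof.* The formula for $\hat\kappa_\theta$ gives $\|\kappa_\theta\|_{\mathbb H}\le C$. Put $R=(b^2+|\xi|^2)^{1/2}$. Homogeneity gives $|\partial^\gamma a|\le C_\gamma aR^{-|\gamma|}$, so for $\gamma\ne0$,
$$|\partial^\gamma\hat\kappa_\theta|\le C_\gamma R^{-|\gamma|}\min\{R^{2\alpha},R^{-2\alpha}\}.\tag{13}$$
When $|\gamma|\ge2\alpha$, this is at most $C_\gamma|\xi|^{2\alpha-|\gamma|}$.

Take $|\gamma|=\lceil2\alpha\rceil$, so that $2\alpha-|\gamma|\in(-1,0]$. Split the inverse Fourier integral of $\partial^\gamma\hat\kappa_\theta$ with a smooth cutoff at $|\xi|\asymp1/|y|$. Bound the inner part directly, and integrate the outer part by parts $d+1$ times. Both parts are at most $C|y|^{-d-2\alpha+|\gamma|}$. This bounds $|y^\gamma\kappa_\theta(y)|$, and hence
$$|\kappa_\theta(y)|\le C\langle y\rangle^{-d-2\alpha}.$$

Now fix $\varphi$ with $\hat\varphi\in C_c^\infty$ equal to one on the unit ball. Each derivative of $\kappa_\theta*\varphi$ has the same decay as $\kappa_\theta$. By (13) and integration by parts, each derivative of $\kappa_\theta-\kappa_\theta*\varphi$ decays faster than any power on $|y|\ge1$. This proves the first claim. The second follows from $\kappa_\theta-\kappa_1=(1-\theta)\,\kappa_\theta*\kappa_1$. ∎

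### B.2 The Half-Space

Let $D_s=\{y_d>-s\}$. Define $\epsilon_b^2$ to be $b$ if $d=1$, $b^2\log(2/b)$ if $d=2$, and $b^2$ if $d\ge3$.

**Lemma 9.** *Let $t\ge\lambda$, $b=(\lambda/t)^{1/(2\alpha)}$ and $s\ge0$. Put $\mu_0=t1_{D_s}dy$ and $g=G_{\mu_0}(\cdot,0)$.*

*(a) We have $g(0)=\Lambda(t,s)$, and (7) holds.*

*(b) We have*
$$\lambda\|g\|_{H^{\alpha-1}}^2+\sum_{j\le d}\|y_jg\|_{\mu_0}^2\le C\epsilon_b^2\Lambda(t).$$
*If $d=1$, then also $\int|y|g^2d\mu_0\le Cb\Lambda(t)$.*

*(c) For $s>0$,*
$$\Lambda(t,0)-\Lambda(t,s)\le C\frac sb\Lambda(t),\qquad \Lambda(t,s)-\Lambda(t)\le C\frac{b^2\log(2/b)}{s^2}\Lambda(t).$$

*Proof.* Rescale with center $0$ and level $t$. For the rest of the proof, $g$ stands for $vg(b\,\cdot)$ and $s$ stands for $s/b$. Then $g$ is the unique solution in $\mathbb H$ of
$$a(D)g+1_{D_s}g=\delta_0,\tag{14}$$
where $a(D)$ is the Fourier multiplier with symbol $a$.

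*Step 1: factorization.* Let $\hat\Phi=\log(1+1/a)$. This function and all its derivatives are integrable. So $\Phi$ is real, even, continuous and rapidly decreasing. Put $\Phi_+=\Phi1_{\{y_d>0\}}$ and $U=\exp(-\hat\Phi_+)$. Since $2\operatorname{Re}\hat\Phi_+=\hat\Phi$,
$$|U|^2=\frac a{1+a}.$$
The bounded functions $f$ supported in $\{y_d\ge0\}$ with $(1+|y|)f\in L^1$ form a Banach algebra under convolution. The exponential series therefore gives $U=1-\hat w$ and $1/U=1+\hat w^\sharp$, with $w$ and $w^\sharp$ real and in this algebra. Here $w(y)=b^dw_t(by)$.

*Step 2: the solution.* Let $U_s=1-\mathscr F[w1_{\{y_d<s\}}]$. We claim that
$$\hat g=U\bar U_s/a .\tag{15}$$
The function defined by (15) lies in $\mathbb H$. Define $u$ by $\hat u=1-U\bar U_s$. Then $u$ is supported in $\bar D_s$, and $a(D)g+u=\delta_0$. Moreover,
$$\hat g-\hat u=\overline{(U_s-U)/U}.$$
Since $U_s-U=\mathscr F[w1_{\{y_d>s\}}]$, the difference $g-u$ is supported in $\{y_d\le-s\}$. Hence $u=1_{D_s}g$, which proves the claim.

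Next, $U/a=1/\bar U-U=\overline{\hat w^\sharp}+\hat w$, and the inverse transform of $\overline{\hat w^\sharp}$ is supported in $\{y_d\le0\}$. Parseval's identity gives
$$g(0)=\int\frac{|U|^2}a\,d\xi+\int\frac Ua\,\overline{(U_s-U)}\,d\xi=\int\frac{d\xi}{1+a}+\int_{y_d>s}w^2 .$$
This is (6) after rescaling.

For $s=0$, we have $g=w$ on $D_0$. In the series for $w$, the terms after $\Phi_+$ sum to a continuous function that vanishes on $\{y_d\le0\}$. Letting $y\to0$ in $D_0$ gives $g(0)=\Phi(0)$, which is the first part of (7). The second part follows from monotone convergence as $b\to0$ and the integration by parts
$$\int_0^\infty r^{d-1}\log(1+r^{-2\alpha})\,dr=\frac{2\alpha}d\int_0^\infty\frac{r^{d-1}}{1+r^{2\alpha}}\,dr .$$
This proves (a).

*Step 3: a bound uniform in $b$.* Fix $\xi'$, and regard all symbols as functions of $\zeta=\xi_d$. Put $r=(b^2+|\xi'|^2)^{1/2}$ and $R=|r+\mathrm i\zeta|$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto transforms of functions supported in $[0,\infty)$. It commutes with $\partial_\zeta$, and $\hat\Phi_+=\Pi\hat\Phi$.

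Since $\operatorname{Re}\hat\Phi_+\ge0$,
$$\|1-U\|_2\le\|\Pi\hat\Phi\|_2\le\|\log(1+|\zeta|^{-2\alpha})\|_2\le C.$$
The partial fraction expansion
$$\frac{\partial_\zeta a}a=\frac{\mathrm i\alpha}{r+\mathrm i\zeta}-\frac{\mathrm i\alpha}{r-\mathrm i\zeta}$$
shows that $\Pi(\partial_\zeta a/a)=\mathrm i\alpha/(r+\mathrm i\zeta)$. Therefore
$$\partial_\zeta U=U\Big(\frac{\mathrm i\alpha}{r+\mathrm i\zeta}-\Pi\frac{\partial_\zeta a}{1+a}\Big).$$
We have $|U|\le1$ and $|\partial_\zeta a|/(1+a)\le2\alpha|U|/R$, so $\|\partial_\zeta U\|_2\le3\alpha\|U/R\|_2$. Finally, $|U|\le\min\{1,R^\alpha\}$ gives
$$|U|/R\le\min\big\{|\zeta|^{\min\{\alpha,1\}-1},\,|\zeta|^{-1}\big\}.$$
This is square integrable because $\alpha>1/2$. We conclude that
$$\|\hat w(\xi',\cdot)\|_{H^1(\mathbb R)}\le C.\tag{16}$$
By Cauchy–Schwarz, the partial Fourier transform of $w$ in $y'$ has $L^1(dy_d)$ norm at most $C$. Hence $|U_s|\le C$, and (15) gives $a|\hat g|^2\le C/(1+a)$.

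*Step 4: moments.* The last bound yields
$$J:=\int(b^2+|\xi|^2)^{\alpha-1}|\hat g|^2d\xi\le C\int\frac{d\xi}{(b^2+|\xi|^2)(1+a)}\le Cb^{-2}\epsilon_b^2 .$$
For fixed $b$, the functions $U$ and $U_s$ have bounded gradients, so $y_jg\in\mathbb H$. By (14),
$$(a(D)+1_{D_s})(y_jg)=[a(D),y_j]g,$$
and the transform of the right side has modulus $|\partial_ja|\,|\hat g|$. Testing against $y_jg$ and applying Cauchy–Schwarz gives
$$E(y_jg)+\int_{D_s}y_j^2g^2\le\int\frac{|\partial_ja|^2}a|\hat g|^2d\xi\le4\alpha^2J.\tag{17}$$
Undoing the scaling multiplies both $J$ and the left side of (17) by $b^2/v\asymp b^2\Lambda(t)$. This proves the first part of (b).

If $d=1$, then (16) says that $\|\langle y\rangle w\|_2\le C$, and so $\|w\|_1\le C$. Young's inequality and the definition of $u$ give $\|\langle y\rangle u\|_2\le C$. This proves the rest of (b).

For (c), let $g_0$ be the solution with $s=0$. It equals $w$ on $D_0$, and
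$$E(g_0)+\int_{D_0}g_0^2=g_0(0)\le C.$$
Summing (11) over $z\in\mathbb Z^{d-1}\times\{0\}$, with balls inside $D_0$, gives $\sum_z\sup_{Q_z}g_0^2\le C$. Hence $\int_{0<y_d<s}w^2\le Cs$ for $s\le1$. For $s>1$, this bound follows from $\|w\|_2\le C$.

Finally, $\int y_d^2w^2\le C\log(2/b)$, by (16) if $d=1$ and by (17) otherwise. Markov's inequality gives the second bound in (c). ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Second-Order Approximation—Proof of Theorem 1

Rescale with center $x_i$ and level $p_i$. Put $\theta=t/p_i$ and $\|f\|^2=E(f)+\int f^2d\mu_n$. The function $\Gamma(y)=vG(x_i+by,x_i)$ represents evaluation at $0$ for this norm.

We have $|q(y)-1|\le\epsilon|y|$, so Lemma 6 with $M=C\langle z\rangle$ gives
$$\Big|\int u\,d\sigma\Big|\le C\epsilon\langle z\rangle\|u\|_{\mathbb H}\quad\text{for all $z$ and all $u$ supported in }Q_z.\tag{18}$$
Under (R), we apply the lemma conditionally on $x_i$. The failure probability is at most $\sum_z2(\rho/n)^{C_0\langle z\rangle}\le\rho/n$ when $C_0$ is large. The event does not depend on $t$, and a union bound covers all $i$.

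*Step 1: coercivity.* For small $c$, we have $q\ge1/2$ on $Q_0$. Combining (11) with (18) for $u=\psi_0f^2$ gives
$$\|f\|_{H^\alpha(Q_0)}^2\le C\Big(E(f)+\int\psi_0f^2q\Big)\le C\|f\|^2+C\epsilon\|f\|_{H^\alpha(Q_0)}^2 .$$
We absorb the last term and apply Lemma 5 to obtain
$$\|f\|_{H^\alpha(Q_z)}\le C\langle z\rangle^{3\nu/2}\|f\|.\tag{19}$$

*Step 2: the residual.* Since $a(D)\kappa_1+\kappa_1=\delta_0$,
$$\langle\kappa_1-\Gamma,f\rangle=\sum_z\int\psi_z\kappa_1f\,d\sigma+\int\kappa_1f\,(q-1)\,dy .$$
By (18), (19), Lemma 8 and the algebra property, each of the two terms has modulus at most
$$C\epsilon\|f\|\sum_z\langle z\rangle^{1-d-2\alpha+3\nu/2}.$$
The exponent equals $1-2d-\nu/2<-d$, so the series converges. Thus $\|\kappa_1-\Gamma\|\le C\epsilon$.

Next, (18) gives $\int\psi_z\,d\mu_n\le C\langle z\rangle$. With Lemma 8, this yields $\int(\kappa_\theta-\kappa_1)^2d\mu_n\le C\epsilon^2$. The bound $E(\kappa_\theta-\kappa_1)\le C\epsilon^2$ is immediate from the symbols. Therefore $\|\kappa_\theta-\Gamma\|\le C\epsilon$, and (19) gives $|\kappa_\theta(0)-\Gamma(0)|\le C\epsilon$.

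*Step 3: linearization.* Put $\Lambda_b(\theta)=\kappa_\theta(0)$ and $\bar\theta=\bar p_t(x_i)/p_i$. After rescaling, (5) reads
$$\Gamma(0)=\Lambda_b(\theta)+\Lambda_b'(\theta)(\bar\theta-\theta)+O(\epsilon^2).\tag{20}$$
On $[1/2,2]$, the functions $\Lambda_b$, $-\Lambda_b'$ and $\Lambda_b''$ lie between two positive constants, uniformly in $b$. Step 2 and (20) therefore force $|\bar\theta-\theta|\le C\epsilon$. Taylor's formula now gives $\Gamma(0)=\Lambda_b(\bar\theta)+O(\epsilon^2)$. Since $\Gamma(0)\asymp1$, this proves (8).

*Step 4: the pilot.* Let $p_i\ge p_0$ and $L_i\le L$, and allow constants to depend on these bounds. For small $c'$ we have $p_i\ge\lambda$. Also $h_i\le Ch$ and $p_ih_i^d=p_i^{\nu/\alpha}h^d\ge h^d/C$.

The box defining $t_i$ has $P$-measure $p_ih^d(1+O(h))$. Under (D), its $P_n$-measure differs from this by at most $2^d\tau$. Under (R), given $x_i$, its count is one plus a binomial variable, and we apply Bernstein's inequality at level $\rho/n$. In both cases,
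$$|t_i/p_i-1|\le C\big(h+\eta(h^d)\big).$$
Taking $t=t_i$ in (8) proves (9). ∎

### C.2 Exact Error—Proof of Theorem 2

Use the preceding proof with $i=1$, $\theta=1$ and $\rho=1/4$. With conditional probability tending to one, (20) gives
$$\frac{G(x_1,x_1)}{\Lambda(p_1)}-1=\frac{\Lambda_b'(1)}{\Lambda_b(1)}\Big(\int W_b\,d\mu_n-1\Big)+O\Big(b^2+\frac{\log n}N\Big),$$
where $b=h_1$ and $W_b=\kappa_1^2/\int\kappa_1^2$. The remainder is $o(b+N^{-1/2})$.

At $b=0$, $\Lambda_b(\theta)$ is proportional to $\theta^{-\nu/\alpha}$. By dominated convergence, the prefactor therefore tends to $-\nu/\alpha$. Also $W_b\to W$ pointwise, and $W_b(y)\le C\langle y\rangle^{-2d-4\alpha}$ by Lemma 8.

Apart from the $O(1/N)$ contribution of $x_1$, the integral $\int W_b\,d\mu_n$ is a sum of $n-1$ i.i.d. variables bounded by $C/N$. Since $N/n\to0$, dominated convergence shows that its mean and variance are
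$$1+\frac{L_0b}{p_1}\int|y|W+o(b)+O(1/N)\qquad\text{and}\qquad\frac{\|W\|_2^2+o(1)}N .$$
Lindeberg's theorem completes the proof. ∎

### C.3 Boundary Approximation—Proofs of Theorem 3 and Corollary 4

In this subsection, constants may also depend on $\Omega$ and $p$.

*Step 1: from the design to the population.* Rescale with center $0$ and level $1$, so that $b=h$. Only the $O(h^{-d})$ cubes $Q_z$ that meet $\bar\Omega/h$ carry mass. We apply Lemma 6 to each of them, with $M=\max\{1,\sup p\}$. Under (R) we have $h^{-d}\le Cn$, so the total failure probability is at most $\rho$ when $C_0$ is large.

For $h\le r_0$, the interior ball condition places a unit ball of $\Omega/h$ inside each corresponding $Q_z^*$. By (11) and (12),
$$\Big|\int f^2d\sigma\Big|\le C\eta(h^d)\sum_z\|f\|_{H^\alpha(Q_z^*)}^2\le C\eta(h^d)\Big(E(f)+\int f^2q\Big),$$
where the sum runs over these cubes. By (2),
$$G(x,x)=\big(1+O(\eta(h^d))\big)G_P(x,x)\quad\text{for all }x.$$

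*Step 2: comparison with paraboloids.* Return to the original scale. Fix $x\in\bar\Omega$, and put
$$t=p(x),\qquad s=\operatorname{dist}(x,\partial\Omega),\qquad \Lambda_*=\Lambda(t,s).$$
After a rigid motion, $x=0$, a nearest boundary point is $-se_d$, and the inward normal there is $e_d$. Let $B$ be the ball about $0$ of radius $r_1=\min\{r_0/4,\,p_0/(2L)\}$. Then
$$B\cap\{y_d+s>|y'|^2/r_0\}\ \subset\ B\cap\bar\Omega\ \subset\ \{y_d+s\ge-|y'|^2/r_0\}.$$
For $s\le r_1$, this follows from the two tangent balls. For $s>r_1$, it holds because $B\subset\Omega\cap D_s$.

Let $\mu_\pm$ agree with $P$ outside $B$ and have density
$$(t\pm L|y|)\,1\{y_d+s>\mp|y'|^2/r_0\}$$
on $B$. Then $\mu_-\le P\le\mu_+$. By (2), it suffices to show that $G_\mu(0,0)=(1+O(h_*))\Lambda_*$ for $\mu=\mu_\pm$.

*Step 3: an approximate equivalent kernel.* Choose $\phi\in C_c^\infty(\mathbb R^{d-1})$ equal to $\mp|y'|^2/r_0$ for $|y'|\le r_1$, and let $S$ be the shear of Lemma 7. If $d=1$, let $S$ be the identity. On $B$, the measure $\mu$ has density $(t\pm L|y|)1_{S(D_s)}$.

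Choose a cutoff $0\le\chi\le1$, equal to one near $0$, with $S(\operatorname{supp}\chi)\subset B$. Neither $\phi$ nor $\chi$ depends on $x$ or $\lambda$. With $g$ and $b\asymp h$ as in the statement of Lemma 9, set
$$g^*=(\chi g)\circ S^{-1},\qquad \mathcal R(f)=\langle g^*,f\rangle_\mu-f(0)=\langle g^*-G_\mu(\cdot,0),f\rangle_\mu .$$
Note that $g^*(0)=\Lambda_*$.

Write $f_S=f\circ S$. Since $f(0)=\langle g,\chi f_S\rangle_{\mu_0}$ and $S$ preserves volume, we have $\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3$, where
$$\mathcal R_1(f)=\lambda\big(\langle g^*,f\rangle_{\mathbb H}-\langle\chi g,f_S\rangle_{\mathbb H}\big),$$
$$\mathcal R_2(f)=\lambda\big(\langle\chi g,f_S\rangle_{\mathbb H}-\langle g,\chi f_S\rangle_{\mathbb H}\big),$$
$$\mathcal R_3(f)=\pm L\int_{D_s}|S(y)|\,\chi\,g\,f_S\,dy .$$
On the support of $\chi$, we have $\partial_j\phi=\mp2y_j/r_0$. Lemmas 7 and 9(b) therefore give
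$$|\mathcal R_1(f)|+|\mathcal R_2(f)|\le C\lambda\Big(\|g\|_{H^{\alpha-1}}+\sum_j\|y_jg\|_{\mathbb H}\Big)\|f\|_{\mathbb H}\le C\epsilon_b\Lambda_*^{1/2}\|f\|_\mu .$$
We also have $|S(y)|\le C|y|$ and $\int_{D_s}\chi^2f_S^2\le(2/t)\int f^2d\mu$. Cauchy–Schwarz and Lemma 9(b) give the same bound for $\mathcal R_3$. Hence
$$\|g^*-G_\mu(\cdot,0)\|_\mu\le C\epsilon_b\Lambda_*^{1/2}.\tag{21}$$
Evaluating at $0$ and using (2), we obtain
$$|\Lambda_*-G_\mu(0,0)|\le C\epsilon_b\big(\Lambda_*G_\mu(0,0)\big)^{1/2}.$$
For $d\ge2$ we have $\epsilon_b\asymp h_*$, and the theorem follows.

*Step 4: dimension one.* Here $\epsilon_b^2\asymp h$ and $\mathcal R_1=0$. Expanding the squared norm in (21) gives
$$G_\mu(0,0)=\Lambda_*-\mathcal R(g^*)+\|g^*-G_\mu(\cdot,0)\|_\mu^2 .$$
The last term is $O(h\Lambda_*)$.

Since $\mathcal R_2(g)=0$, we have $\mathcal R_2(g^*)=-\mathcal R_2((1-\chi)g)$. The function $(1-\chi(y))/y$ is smooth, and it and all its derivatives are bounded. By Lemmas 7 and 9(b),
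$$|\mathcal R_2(g^*)|\le C\lambda\|g\|_{H^{\alpha-1}}\|yg\|_{\mathbb H}\le Ch\Lambda_* .$$
Finally, $|\mathcal R_3(g^*)|\le C\int|y|g^2d\mu_0\le Ch\Lambda_*$. This proves Theorem 3. ∎

*Proof of Corollary 4.* Apply Theorem 3 with $\rho=1/n$. The upper bound follows from $\Lambda(t,s)\le\Lambda(t,0)$ and (7).

For the lower bound, fix $\delta>0$ and a ball of radius $\delta h$ in $\Omega$ that touches $\partial\Omega$. Since $nh^d\to\infty$, this ball contains an input with probability tending to one. At that input, Theorem 3, Lemma 9(c) and (7) show that the ratio is at least $1+2\nu/d-C\delta-o(1)$. Now let $\delta\to0$. ∎

## D DENSITY ESTIMATION

We prove the running time stated in Section 3.2. The pilots are orthogonal range counts, which a range tree computes in $O(n\log^dn)$ steps. For the sums (4), we use a tree code in the style of Barnes and Hut (1986). Constants may depend on $p_0$ and $L$.

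*Required precision.* Consider an index covered by (9), and put $t=t_i$. The conditions $L_i\le L$ and $\int p=1$ bound $p_i$ from above, so $t\asymp1$. Moreover, $\eta(h^d)\le1$ implies $h^{-d}\le Cn$. Under (D), this uses $\tau\ge2^{-d}/n$, which holds because $P_n$ has atoms and $P$ has none.

It follows that $\Lambda(t)^2/|\Lambda'(t)|\le Cn$. It therefore suffices to approximate each $k_t(x_j-x_i)^2$ within $Cn^{-3}\Lambda(t)^2$, since this changes $\bar p_t(x_i)$ by at most $Cn^{-2}\le Ch^2$.

*Truncation.* By Lemma 8 and the Hölder embedding, there is a constant $C_1$ with the following property. Within the required precision, $k_t^2$ may be replaced by $\Lambda(t)^2$ at distances below $hn^{-C_1}$, and by $0$ at distances above $hn^{C_1}$.

For any fixed $c_1>0$, the ball of radius $hn^{C_1}$ about $x_i$ can be covered by $O(\log n)$ disjoint dyadic cubes of two kinds. Cubes of the first kind lie within $hn^{-C_1}$ of $x_i$, and only their counts are needed. Cubes of the second kind have diameter at most $c_1$ times their distance from $x_i$.

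*Polynomial approximation.* As a function of the radius,
$$k_t(r)=r^{-d}\int\frac{e^{\mathrm i\xi_1}\,d\xi}{t+\lambda(1+|\xi|^2/r^2)^\alpha}.$$
In the sector $|\arg r|<\pi/(4\alpha)$, the power in the denominator has nonnegative real part, and its modulus is comparable to $(1+|\xi|^2/|r|^2)^\alpha$. So $k_t$ is analytic in this sector and bounded there by $C\Lambda(t)$.

On a cube of the second kind, $u=|y-x_i|^2$ ranges over an interval of length $O(c_1u_0)$ about some $u_0>0$. The function $k_t(\sqrt u)^2$ is analytic and bounded by $C\Lambda(t)^2$ on a disc $|u-u_0|\le c_2u_0$, where $c_2$ depends only on $\alpha$. For small $c_1$, interpolation at $O(\log n)$ Chebyshev nodes thus attains the required precision.

*Summation.* The interpolant is a polynomial in $y$ of degree $O(\log n)$. Its sum over the inputs in a cube is determined by $O(\log^dn)$ moments of those inputs. We precompute these moments for all nonempty dyadic cubes at the $O(\log n)$ relevant levels, in $n(\log n)^{O(d)}$ steps. Each of the $n$ sums then costs $(\log n)^{O(d)}$ steps. ∎
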